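\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{pr}{Property}
\newtheorem{rem}{Remark}
\newcommand{\F}{{\mathbb F}_q}
\newcommand{\E}{{\rm E}}
\newcommand{\el}{\varepsilon_{\rm lin}}
\newcommand{\er}{\bar{\varepsilon}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\avo}[1]{\left\langle #1\right\rangle_{\rm ord}}
\newcommand{\avl}[1]{\left\langle #1\right\rangle_{\rm light}}

\begin{document}
\title{The Finite Blocklength Capacity of Linear Codes on Erasure Channels:
A Converse Tight to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear codes of length $n$ over a fixed finite field on the
memoryless erasure channel. For every $A$, we prove that no linear code
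improves on the mean error probability of a random generator matrix by more
than a factor $1-O(n^{-A})$. This holds in an interval of rates that starts
just above the critical rate and contains the capacity. We deduce a complete
asymptotic expansion of the least error probability of linear codes near
capacity. For each target error probability outside a set of Hausdorff
dimension zero, we also obtain the exact largest dimension of a linear code
for all sufficiently large $n$.
\end{abstract}

\section{Introduction}

Oohama \cite{Oohama} studied how to determine the capacity of a discrete
memoryless channel at a finite blocklength. His converse splits the output
space into type classes and bounds the correct probability by a volume count
in each class. Like the other bounds in this field, it leaves a gap to the
achievable bounds. The second order term of the logarithm of the optimal code
size was found in \cite{Strassen,Hayashi,PPV}, and the third order term was
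found for large classes of channels in \cite{PPV,TT,AW}. Moulin \cite{Moulin}
confined the constant term to a short interval under regularity conditions.
For the erasure channel near capacity, the bounds of \cite{PPV} on the error
probability differ by a quantity of order $n^{-1/2}$.

In this paper we close the gap to every polynomial order for {\it linear}
codes on the $q$-ary {\it erasure} channel, for every prime power $q$. The
precision is enough to give the finite blocklength capacity of linear codes
with no error term, for almost every error probability and all large $n$. We
do not treat general channels or nonlinear codes, and we do not estimate the
blocklength from which the results apply.

The matching achievable bound is the classical one for random linear codes
\cite{Elias,PPV,CFX}. The closest converse known to us is due to Alon,
Sivashankar and Zhu \cite{ASZ}, who extended a result of Das and M\'esz\'aros
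\cite{DM}. Their theorem, which also covers nonlinear codes, implies that the
fraction of information sets of a binary $[n,k]$ code is at most
$\prod_{i\geq1}(1-2^{-i})+o(1)$ when $k,n-k\to\infty$. Their proof compares
sampling of coordinates with and without replacement, which incurs an error
of order at least $1/n$. For linear codes of rate bounded away from $0$ and
$1$, we replace the $o(1)$ by $O(n^{-A})$.

As in \cite{Oohama}, we split the output space into classes, here by the
number of unerased symbols. In place of the volume count we expose the
unerased symbols one at a time. We show that the gain of a code over the
random ensemble is at most a small fraction of its loss, up to a negligible
term. The proof is an induction over residual codes. Residual codes and the
averaging identity (\ref{eqn:count}) are classical tools from the Griesmer
and Plotkin bounds \cite{Griesmer,MS}.

\section{The Capacity of Linear Codes on the Erasure Channel}

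Fix a prime power $q$ and $p\in(0,1)$. The channel has the input set $\F$ and
erases each symbol independently with probability $p$. The number of unerased
symbols has the distribution
\[
b(m):=\binom nm(1-p)^mp^{n-m}.
\]
A linear code of length $n$ and dimension $k$ is a linear map $G:V\to\F^n$
with $\dim V=k$. We call the elements of $V$ words. We do not require $G$ to
be one-to-one. For $k\leq n$ this does not change the optimum, since a
redundant row of a generator matrix can be replaced by an independent one
without lowering the rank of any set of columns.

Let $u_1,\ldots,u_n$ be a uniformly random ordering of the coordinates, and set
\[
K_t:=\{c\in V:(Gc)_{u_1}=\cdots=(Gc)_{u_t}=0\},\qquad
\delta_t:=\dim K_t-(k-t).
\]
Thus $\delta_t$ is the number of $s\in\{1,\ldots,t\}$ with $K_s=K_{s-1}$. The
messages consistent with $m$ unerased symbols form a coset of $K_m$. Hence
the average error probability of the optimal decoder is
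\[
{\rm P}_{\rm e}(G)=\sum_{m=0}^n b(m)\,\E\bigl[1-q^{-\dim K_m}\bigr].
\]
Let $\el(n,k)$ be the minimum of ${\rm P}_{\rm e}(G)$. It is nondecreasing in
$k$, as one sees by restricting $G$ to a subspace. The capacity of linear
codes at blocklength $n$ is
\[
C_{\rm lin}(n,\varepsilon):=\frac{\log q}{n}
\max\{k\leq n:\el(n,k)\leq\varepsilon\}.
\]

The {\it random code} of dimension $k$ has independent, uniformly distributed
linear functionals on $V$ as its coordinates. For this code set
\[
s(k,m):=\E\bigl[q^{-\dim K_m}\bigr],\qquad
\er(n,k):=\sum_{m=0}^nb(m)[1-s(k,m)].
\]

\begin{pr}\label{pr:random}
The random code has the following properties.
\begin{itemize}
\item[a)] $\E[q^{\dim K_m}-1]\leq q^{k-m}$ and $\E[q^{\delta_m}-1]\leq q^{m-k}$.
\item[b)] Let $k'\leq k$. The law of $\dim K_{k-k'+t}$ in dimension $k$ and
the law of $\dim K_t$ in dimension $k'$ are within total variation distance
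$q^{-k'}$.
\item[c)] $\sum_{m\geq0}[1-s(k,m)]=k$, and
\begin{equation}
s(k,m)=\sum_{v=0}^k(-1)^vq^{-v(m+1)}\prod_{l=0}^{v-1}(q^{k-l}-1).
\label{eqn:skm}
\end{equation}
\end{itemize}
\end{pr}

These elementary facts are proved in the Appendix. The volume count
$\dim K_m\geq k-m$ and random coding give the known bounds (cf.\ \cite{PPV})
\begin{equation}
\sum_{m<k}b(m)(1-q^{m-k})\leq\el(n,k)\leq\er(n,k).
\label{eqn:known}
\end{equation}
A random square matrix is invertible with probability between $1/4$ and
$1-1/q$, so that
\begin{equation}
1/4\leq s(k,k)\leq1-1/(2q).
\label{eqn:square}
\end{equation}
The two ends of (\ref{eqn:known}) therefore differ by at least $b(k)/(2q)$.

\section{Main Results}

We begin with the quantities that compare a given code with the random code.
We write $x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$.

\begin{df}
For a code of dimension $k$, set $F_t(j):=\Pr\{\delta_t\geq j\}$, and for
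$j\geq1$ set
\begin{align*}
\phi_t(j)&:=F_{t+1}(j)-F_t(j)=\Pr\{\delta_t=j-1,\ \delta_{t+1}=j\},\\
\alpha_t(j)&:=q^{-(k-t+j-1)^+},\qquad
\Delta_t(j):=\phi_t(j)-\alpha_t(j)\Pr\{\delta_t=j-1\}.
\end{align*}
Let $\bar F_t$ and $\bar\phi_t$ be the corresponding quantities for the random
code of the same dimension, and set $e_t(j):=F_t(j)-\bar F_t(j)$.
\end{df}

A positive $e_t(j)$ is a loss against the random code, and a negative one is
a gain. We have $e_t(j)=0$ if $j=0$ or $k-t+j\leq0$. Since $\Delta_t(j)$
vanishes for the random code,
\begin{equation}
e_{t+1}(j)=[1-\alpha_t(j)]e_t(j)+\alpha_t(j)e_t(j-1)+\Delta_t(j).
\label{eqn:rec}
\end{equation}

Fix a positive integer $A$ and $\kappa\in(0,1/2)$. Set
\[
r:=40(A+2),\qquad D:=\lceil n^{1/20}\rceil,\qquad \xi:=D^{-r},\qquad
\tau_\ell:=D^{1-(r-\ell)/2}\quad(0\leq\ell\leq r).
\]
Then $\tau_0\leq n^{-A-1}$ and $\xi\leq\tau_\ell/D$. Let
$L:=\lceil L_0\ln n\rceil$, where $L_0$ is any constant such that
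$q^{r-L}\leq\xi$ for large $n$. Set $t_0:=D-L$ and $t_1:=D+L$. The letter $C$
denotes positive constants that depend only on $q,p,\kappa,A,L_0$, and $n$ is
assumed to be large in terms of these parameters.

\begin{df}
Let $G:V\to\F^{n'}$ be a code. For a word $c\neq0$, let $Z_c$ be the set of
zero coordinates of $Gc$, and set $z_c:=q|Z_c|/n'-1$. For $0\leq\ell\leq r$,
we call $G$ {\it $\ell$-regular} if
\[
\dim V=D-\ell,\qquad n'\geq\kappa n(2q)^{-\ell},\qquad
z_c\geq-(2q)^\ell n^{-2/5}\ \mbox{ for all }c\neq0.
\]
\end{df}

\begin{df}
A sequence $w$ is {\it $\ell$-admissible} if $w(0)=1$, $w(1)\geq q^{-\ell-1}$,
and $0\leq w(j+1)\leq q^{1-\ell}w(j)$ for all $j\geq0$. For a code and such a
sequence, set
\[
N:=\sum_{t=t_0}^{t_1}\sum_{j\geq1}w(j)|e_t(j)|,\qquad
N_-:=\sum_{t=t_0}^{t_1}\sum_{j\geq1}w(j)e_t(j)^-,\qquad
\Lambda:=\sum_{t=t_0}^{t_1-1}\sum_{j\geq1}w(j)\Delta_t(j)^-.
\]
\end{df}

The converse rests on three propositions. The first reduces an arbitrary code
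to a regular one. The other two bound the gain of a regular code by its loss.

\begin{pro}\label{pro:one}
Let $G$ have length $n$ and dimension $k$, with $\kappa\leq k/n\leq1-\kappa$.
Set $m_0:=k-D$. With probability at least $1-\exp(-n^{1/6})$, one of the
following holds.
\begin{itemize}
\item[a)] $\dim K_{m_0}\geq2D$.
\item[b)] The restriction of $G$ to any $D$-dimensional subspace of $K_{m_0}$
and to the coordinates other than $u_1,\ldots,u_{m_0}$ is $0$-regular.
\end{itemize}
\end{pro}

\begin{pro}\label{pro:two}
For $0\leq\ell\leq r$, every $\ell$-regular code and every $\ell$-admissible
$w$ satisfy
\[
N_-+\Lambda\leq D^{-1/2}N+\tau_\ell.
\]
\end{pro}

\begin{pro}\label{pro:three}
For a $0$-regular code set $a_j:=e_{D+j-1}(j)$. If $w$ is $0$-admissible and
$w(j)=0$ for $j>L+1$, then
\[
N_-+\Lambda\leq D^{-1/4}\sum_{j=1}^{L+1}w(j)a_j^++2\tau_0.
\]
\end{pro}

They lead to the following two theorems. Set
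\[
R_{\rm cr}:=\frac{1-p}{1-p+qp},\qquad R_+:=\frac{q(1-p)}{q(1-p)+p}.
\]
Here $R_{\rm cr}$ is the critical rate in $q$-ary units, and
$R_{\rm cr}<1-p<R_+$.

\begin{Th}\label{Th:one}
Fix $q$, $p$, $A$ and $\kappa>0$. For all sufficiently large $n$ and all $k$
with $R_{\rm cr}+\kappa\leq k/n\leq R_+$,
\[
\er(n,k)-n^{-A}b(k)\leq\el(n,k)\leq\er(n,k).
\]
In particular, both $\el/\er$ and $(1-\el)/(1-\er)$ are $1+O(n^{-A})$,
uniformly in this range.
\end{Th}

\begin{Th}\label{Th:two}
Fix $q$, $A$ and $\kappa>0$. For all sufficiently large $n$, every linear code
with $\kappa\leq k/n\leq1-\kappa$, and every $m$ with $k\leq m\leq n$, the
fraction of the $m$-sets of coordinates that determine the message is at most
\[
\prod_{i=m-k+1}^{m}(1-q^{-i})+n^{-A}.
\]
\end{Th}

The product in Theorem \ref{Th:two} is the mean value for the random code, so
that this bound is also tight. Theorem \ref{Th:one} has the following two
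corollaries.

\begin{co}\label{co:exact}
Fix $q$ and $p$. There is a set ${\cal E}\subset(0,1)$ of Hausdorff dimension
zero such that, for every $\varepsilon\in(0,1)\setminus{\cal E}$ and all
$n\geq n_0(\varepsilon,q,p)$,
\[
C_{\rm lin}(n,\varepsilon)=\frac{\log q}{n}
\max\Bigl\{k\leq n:\sum_{m=0}^nb(m)s(k,m)\geq1-\varepsilon\Bigr\},
\]
where $s(k,m)$ is given by (\ref{eqn:skm}).
\end{co}

\begin{co}\label{co:expansion}
Let $J$ be the integer random variable with
$\Pr\{J\leq i\}=\sum_{v\geq0}(-1)^vq^{-v(v+1)/2-vi}$, and set
$\mu_v:=\E\binom Jv$. Let $B(x):=\sum_{m\leq x}b(m)$, and let $\nabla$ be the
forward difference. For every fixed $S\geq0$, uniformly in the range of
Theorem \ref{Th:one},
\[
\el(n,k)=\sum_{v=0}^S\mu_v\nabla^vB(k-1)+O(n^{-(S+1)/2}).
\]
Moreover $\mu_0=1$, $\mu_1=0$, and $\nabla^vB=O(n^{-v/2})$.
\end{co}

\begin{rem}
For $q=2$, linearity cannot be dropped from Theorem \ref{Th:one}. Set
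$g(x):=1-(1-{\rm e}^{-x})/x$. Given $m$, a code of $2^k$ independent uniform
codewords has mean error probability at most $g(2^{k-m})$. The computation
that proves Corollary \ref{co:expansion} applies to this bound, with $\mu_1$
replaced by
$\sum_{i\geq0}g(2^{-i})-\sum_{i\geq1}[1-g(2^i)]=-0.1099\ldots$.
Hence such codes beat all linear codes when $k=n(1-p)+O(\sqrt n)$ and $n$ is
large. For $8$ and $16$ codewords, an advantage of nonlinear codes was observed
by Lin, Moser and Chen \cite{LMC}.
\end{rem}

\section{Proofs of the Results}

We first reduce the problem to regular codes.

{\it Proof of Proposition \ref{pro:one}:}
Set $\epsilon:=n^{-2/5}$ and $T:=\lfloor\kappa\epsilon n/(2q)\rfloor$. Call a
word $c\neq0$ heavy if $|Z_c|-m_0<(n-m_0)(1-\epsilon)/q$. Since
$n-m_0\geq\kappa n$, statement b) holds if $K_{m_0}$ contains no heavy word.

Let $c\in K_t$ be heavy, where $m_0-T\leq t<m_0$. Given $u_1,\ldots,u_t$, the
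probability that $c\in K_{t+1}$ is
\[
\frac{|Z_c|-t}{n-t}\leq\frac{1-\epsilon}{q}+\frac{T}{\kappa n}
\leq\frac{1-\epsilon/2}{q}.
\]
If a) fails, then $\dim K_{m_0-T}<2D+T$. We condition on
$u_1,\ldots,u_{m_0-T}$ and take a union bound over $K_{m_0-T}$. The
probability that both a) and b) fail is then at most
\[
q^{2D+T}q^{-T}(1-\epsilon/2)^T\leq\exp(CD-n^{1/5}/C)\leq\exp(-n^{1/6}).
\]
\hfill\IEEEQED

We next prepare three lemmas for Proposition \ref{pro:two}. In all of them,
$G:V\to\F^{n'}$ is $\ell$-regular with $\ell<r$, its dimension is
$k':=D-\ell$, and all times lie in $[0,2D]$. For a function $f$ on the nonzero
words, set
\[
\av{f}:=q^{-k'}\sum_{c\neq0}f(c).
\]
For $c\neq0$, set
\[
z_c(t):=q\,\frac{|Z_c|-t}{n'-t}-1,\qquad
\rho_c(t):=q^t\Pr\{c\in K_t\}=\prod_{s=0}^{t-1}[1+z_c(s)].
\]
We have $z_c(t)=z_c+O(D/n)\geq-n^{-1/3}$. Since $Dn^{-1/3}\to0$, it follows that
\begin{equation}
\rho_c(s)\leq2\rho_c(t)\quad(s\leq t),\qquad\rho_c(t)\geq1/2.
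\label{eqn:mono}
\end{equation}

The {\it residual code} $G^c$ is the map from $V/\F c$ to $\F^{Z_c}$ induced
by $G$. A superscript $c$ marks its quantities, such as $\delta^c_t$,
$\phi^c_t$ and $e^c_t$. We write $\bar\delta'_t$ and $\bar\phi'_t$ for the
quantities of the random code of dimension $k'-1$.

\begin{lm}\label{lm:res}
Every residual code $G^c$ is $(\ell+1)$-regular. Furthermore, for $j\geq1$,
\begin{align}
\Delta_t(j)&=\frac{q^{1-j}}{q-1}
\av{[\rho_c(t+1)-\rho_c(t)]\Pr\{\delta^c_t=j-1\}},
\label{eqn:Ia}\\
\av{\rho_c(t+1)\phi^c_t(j)}&=q^j[1-\alpha_t(j)]\phi_t(j),
\label{eqn:Ib}\\
(1-q^{-k'})\bar\phi'_t(j)&=q^j[1-\alpha_t(j)]\bar\phi_t(j).
\label{eqn:Ic}
\end{align}
\end{lm}

{\it Proof:}
For a linear functional $\lambda$ on a space $H$ of dimension $d$,
\begin{equation}
1+\frac1{q-1}\sum_{c\in H\setminus\{0\}}
\bigl(q\,{\bf1}\{\lambda(c)=0\}-1\bigr)=q^d\,{\bf1}\{\lambda=0\}.
\label{eqn:count}
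\end{equation}
Let $H$ be spanned by two linearly independent words $c,c'$. Averaging
(\ref{eqn:count}) over all coordinates gives
$q^2|Z_c\cap Z_{c'}|/n'=1+z_c+\sum_{a\in\F}z_{c'+ac}$. Hence
\[
q\,\frac{|Z_c\cap Z_{c'}|}{|Z_c|}-1=\frac{\sum_{a\in\F}z_{c'+ac}}{1+z_c}
\geq-(2q)^{\ell+1}n^{-2/5},
\]
because $1+z_c\geq1/2$. The same inequality gives $|Z_c|\geq n'/(2q)$. Thus
$G^c$ is $(\ell+1)$-regular.

Given $c\in K_t$, the sequence $u_1,\ldots,u_t$ is a uniform sample without
replacement from $Z_c$. For $s\leq t$ the kernel of the residual code is
$K_s/\F c$, so that $\delta^c_s=\delta_s$.

Set $d:=k'-t+j-1$. If $d\leq0$, both sides of each identity vanish. Otherwise
$\dim K_t=d$ on the event $\delta_t=j-1$. Averaging (\ref{eqn:count}) with
$H=K_t$ over the unexposed coordinates gives, on this event,
\[
\Pr\{K_{t+1}=K_t\mid u_1,\ldots,u_t\}-q^{-d}
=\frac{q^{-d}}{q-1}\sum_{c\in K_t\setminus\{0\}}z_c(t).
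\]
Since $\Pr\{c\in K_t,\delta_t=j-1\}=q^{-t}\rho_c(t)\Pr\{\delta^c_t=j-1\}$,
taking expectations proves (\ref{eqn:Ia}).

Counting the nonzero words of $K_{t+1}$ on the event
$\{\delta_t=j-1,\delta_{t+1}=j\}$ gives
\[
\sum_{c\neq0}q^{-t-1}\rho_c(t+1)\phi^c_t(j)=(q^d-1)\phi_t(j),
\]
which is (\ref{eqn:Ib}). For the random code, $\Pr\{c\in K_{t+1}\}=q^{-t-1}$,
and given this event the exposed functionals are independent and uniform on
$V/\F c$. The same count then gives (\ref{eqn:Ic}).
\hfill\IEEEQED

The coefficients in the next lemma are normalized Krawtchouk polynomials
\cite{MS}.

\begin{lm}\label{lm:kraw}
We have $\rho_c(t)=\sum_{v=0}^t\binom tv\beta_v(c)$, where $\beta_v(c)$ does
not depend on $t$ and
\[
|\beta_v(c)-z_c^v|\leq\tfrac12\zeta^v,\qquad\zeta:=\max\{|z_c|,n^{-1/3}\}.
\]
\end{lm}

{\it Proof:}
Set $\chi_i:=q{\bf1}\{u_i\in Z_c\}-1-z_c$. Then
$\rho_c(t)=\E\prod_{i\leq t}(1+z_c+\chi_i)$. By exchangeability the expansion
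holds with
\[
\beta_v(c)=\E\prod_{i\leq v}(z_c+\chi_i)
=\sum_{i=0}^v\binom vi z_c^{v-i}\gamma_i,\qquad
\gamma_i:=\E[\chi_1\cdots\chi_i].
\]
Here $\gamma_0=1$ and $\gamma_1=0$. Since $\chi_1+\cdots+\chi_{n'}=0$, the
conditional mean of $\chi_i$ given its predecessors is
$-(\chi_1+\cdots+\chi_{i-1})/(n'-i+1)$. Each $\chi_i$ takes one of two fixed
values, so that $\chi_i^2$ is an affine function of $\chi_i$ with coefficients
at most $q^2$ in absolute value. Hence
\[
|\gamma_i|\leq(CD/n)(|\gamma_{i-1}|+|\gamma_{i-2}|)\qquad(2\leq i\leq2D).
\]
By induction $|\gamma_i|\leq\sigma^i$, where $\sigma=C\sqrt{D/n}$. Therefore
$|\beta_v(c)-z_c^v|\leq(\zeta+\sigma)^v-\zeta^v$. The lemma follows because
$v\sigma/\zeta\leq CD^{3/2}n^{-1/6}\to0$.
\hfill\IEEEQED

Set $\theta:=D^{-1-1/(4r)}$, and note that $\theta>n^{-1/3}$. Call a nonzero
word {\it light} if $z_c>\theta$, and {\it ordinary} otherwise. We write
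$\avl{f}$ and $\avo{f}$ for the two parts of the sum $\av{f}$. For a light
word, $\rho_c(t)$ increases with $t$. For an ordinary word,
\begin{equation}
|\rho_c(t)-1|\leq CD^{-1/(4r)},\qquad|\rho_c(t+1)-\rho_c(t)|\leq C/D.
\label{eqn:ord}
\end{equation}
The next lemma controls the average of $\rho_c$ over the ordinary words by the
loss incurred before time $t_0$.

\begin{lm}\label{lm:ord}
Set $\eta:=F_{t_0}(1)$ and $X(t):=\avo{\rho_c(t)}-1$. Then
\[
|X(t)|\leq CD^{1/4}(\eta+\xi),\qquad
|X(t+1)-X(t)|\leq C(D^{-3/4}\eta+\xi).
\]
\end{lm}

{\it Proof:}
Set $\psi_c:=1-F^c_{t_0}(1)$ and $f(s):=\av{\rho_c(s)\psi_c}$. Let
$s\leq t_0$. By (\ref{eqn:mono}) and (\ref{eqn:Ib}),
\begin{equation}
0\leq\av{\rho_c(s)[F^c_{t_0}(1)-F^c_s(1)]}
\leq2\sum_{t=s}^{t_0-1}\av{\rho_c(t+1)\phi^c_t(1)}\leq2q\eta.
\label{eqn:kill}
\end{equation}
Counting the nonzero words of $K_s$ on the event $\delta_s=0$ gives
\[
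\av{\rho_c(s)[1-F^c_s(1)]}=(1-q^{s-k'})[1-F_s(1)].
\]
Since $q^{s-k'}\leq q^{r-L}\leq\xi$, we obtain
\begin{equation}
|f(s)-1|\leq C(\eta+\xi)\qquad(0\leq s\leq t_0).
\label{eqn:f}
\end{equation}

We isolate the light words by taking a difference of order $r$. Set
$h:=\lfloor t_0/r\rfloor$ and
\[
Y_c:=\sum_{i=0}^r(-1)^{r-i}\binom ri\rho_c(ih).
\]
By (\ref{eqn:f}), $\av{\psi_cY_c}\leq C(\eta+\xi)$. By Lemma \ref{lm:kraw},
$Y_c=\sum_v\nu_v\beta_v(c)$, where the coefficients $\nu_v\geq0$ are defined by
$\sum_v\nu_vx^v=[(1+x)^h-1]^r$. If $|z_c|\leq n^{-1/3}$, that lemma gives
\[
|Y_c|\leq C(Dn^{-1/3})^r\leq C\xi.
\]
Otherwise $z_c>n^{-1/3}$, and it gives
\[
Y_c\geq\tfrac12(1+z_c)^{rh}[1-(1+z_c)^{-h}]^r\geq0,\qquad
\rho_c(s)\leq\tfrac32(1+z_c)^{rh}\quad(s\leq rh).
\]
For a light word,
$1-(1+z_c)^{-h}\geq h\theta/(1+h\theta)\geq D^{-1/(4r)}/C$. Hence
$\rho_c(s)\leq CD^{1/4}Y_c$ for $s\leq rh$. Every ordinary word has
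$Y_c\geq-C\xi$. It follows that
\begin{equation}
\avl{\rho_c(s)\psi_c}\leq CD^{1/4}(\eta+\xi)\qquad(0\leq s\leq rh).
\label{eqn:light}
\end{equation}
Now
\[
X(s)=[f(s)-1]-\avl{\rho_c(s)\psi_c}+\avo{\rho_c(s)(1-\psi_c)}.
\]
The last term lies in $[0,C\eta]$, by (\ref{eqn:ord}) and the case $s=0$ of
(\ref{eqn:kill}). By (\ref{eqn:f}) and (\ref{eqn:light}), we thus have
$|X(s)|\leq CD^{1/4}(\eta+\xi)$ for $0\leq s\leq rh$, where $rh\geq D/2$.

It remains to extrapolate. For ordinary words $|\beta_v(c)|\leq2\theta^v$.
On $[0,2D]$, the terms with $v>4r^2$ in Lemma \ref{lm:kraw} therefore
contribute at most $C(D\theta)^{4r^2}=C\xi$. Hence $X$ is within $C\xi$ of a
polynomial of degree at most $4r^2$. Apply Lagrange interpolation to this
polynomial at the nodes $i\lfloor D/(8r^2)\rfloor$, $0\leq i\leq4r^2$. On
$[0,2D]$ the basis polynomials are bounded by $C$, and their derivatives by
$C/D$. This proves both bounds.
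\hfill\IEEEQED

{\it Proof of Proposition \ref{pro:two}:}
We use downward induction on $\ell$. For $\ell=r$ we have $w(j)\leq q^{-j}$,
so that $N_-+\Lambda\leq CL\leq D=\tau_r$. Let $\ell<r$, and assume the
proposition for $\ell+1$.

Since $w(j)\leq q^j$, Property \ref{pr:random} part a) gives
\begin{equation}
\sum_{j\geq1}w(j)\bar F_{t_0}(j)\leq2q^{t_0-k'}\leq2\xi,\qquad
\sum_{j\geq1}w(j)F_{t_0}(j)\leq N+2\xi.
\label{eqn:init}
\end{equation}
In particular $\eta\leq C(N+\xi)$. Thus Lemma \ref{lm:ord} holds with $N$ in
place of $\eta$.

We first show that the residual codes of ordinary words are close to the
random code on average. The sequence $w'(j):=q^{-j}w(j)$ is
$(\ell+1)$-admissible. In particular it is nonincreasing and at most $1$. Let
$N^c$ and $N^c_-$ be the quantities $N$ and $N_-$ for the pair $(G^c,w')$. Set
\[
U:=\avo{N^c},\qquad g^c_t:=\sum_{j\geq1}w'(j)e^c_t(j).
\]
We have $N^c=\sum_{t=t_0}^{t_1}g^c_t+2N^c_-$. By Lemma \ref{lm:res} and the
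induction hypothesis, $N^c_-\leq N^c/4+\tau_{\ell+1}$. Hence
\begin{equation}
U\leq2\sum_{t=t_0}^{t_1}\avo{g^c_t}+4\tau_{\ell+1}.
\label{eqn:U}
\end{equation}
The right side contains only signed sums, which Lemma \ref{lm:res} expresses
in terms of $G$. At time $t_0$,
\begin{equation}
\avo{g^c_{t_0}}\leq\sum_{j\geq1}w'(j)\sum_{t<t_0}\av{\phi^c_t(j)}
\stackrel{\rm(a)}{\leq}2\sum_{j\geq1}w(j)F_{t_0}(j)
\stackrel{\rm(b)}{\leq}2N+4\xi.
\label{eqn:start}
\end{equation}
Step (a) uses (\ref{eqn:mono}) and (\ref{eqn:Ib}). Step (b) uses
(\ref{eqn:init}). For $t_0\leq t<t_1$,
\begin{align*}
\avo{\rho_c(t+1)[e^c_{t+1}(j)-e^c_t(j)]}
&=\avo{\rho_c(t+1)\phi^c_t(j)}-[1+X(t+1)]\bar\phi'_t(j)\\
&\stackrel{\rm(c)}{\leq}q^j[1-\alpha_t(j)]\phi_t(j)-[1+X(t+1)]\bar\phi'_t(j)\\
&\stackrel{\rm(d)}{\leq}q^j|e_{t+1}(j)-e_t(j)|+|X(t+1)|\,\bar\phi'_t(j).
\end{align*}
Step (c) uses (\ref{eqn:Ib}), to which the light words contribute nonnegative
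terms. Step (d) uses (\ref{eqn:Ic}). We multiply by $w'(j)$ and sum over $j$.
Since $\sum_j\bar\phi'_t(j)\leq1$, Lemma \ref{lm:ord} gives
\[
\avo{\rho_c(t+1)(g^c_{t+1}-g^c_t)}\leq N+|X(t+1)|\leq CD^{1/4}(N+\xi).
\]
By (\ref{eqn:ord}) and $|g^c_{t+1}-g^c_t|\leq N^c$,
\begin{equation}
\avo{g^c_{t+1}-g^c_t}\leq CD^{1/4}(N+\xi)+CD^{-1/(4r)}U.
\label{eqn:incr}
\end{equation}
Substituting (\ref{eqn:start}) and (\ref{eqn:incr}) into (\ref{eqn:U}) gives
\[
U\leq CL^2D^{1/4}(N+\xi)+CL^2D^{-1/(4r)}U+4\tau_{\ell+1}.
\]
The coefficient of $U$ on the right tends to zero. Therefore
\begin{equation}
U\leq CL^2D^{1/4}(N+\xi)+8\tau_{\ell+1}.
\label{eqn:Ub}
\end{equation}

We next bound $\Lambda$. The light words contribute nonnegative terms to
(\ref{eqn:Ia}). For the ordinary words we write
\[
\Pr\{\delta^c_t=j-1\}=\Pr\{\bar\delta'_t=j-1\}+e^c_t(j-1)-e^c_t(j)
\]
and use (\ref{eqn:ord}). This gives
\[
\Delta_t(j)^-\leq Cq^{-j}\Bigl[|X(t+1)-X(t)|\Pr\{\bar\delta'_t=j-1\}
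+D^{-1}\avo{|e^c_t(j-1)|+|e^c_t(j)|}\Bigr].
\]
We multiply by $w(j)$, use $w'(j)\leq w'(j-1)\leq1$, and sum over $j$ and $t$.
By Lemma \ref{lm:ord} and (\ref{eqn:Ub}),
\begin{equation}
\Lambda\leq CL(D^{-3/4}N+\xi)+CU/D
\leq CL^2(D^{-3/4}N+\xi)+C\tau_{\ell+1}/D.
\label{eqn:Lambda}
\end{equation}

We finally bound $N_-$. If $e_t(j)\neq0$, then $k'-t+j\geq1$ and
$\alpha_t(j+1)=\alpha_t(j)/q$. In that case
\[
w(j)[1-\alpha_t(j)]+w(j+1)\alpha_t(j+1)\leq w(j).
\]
Hence (\ref{eqn:rec}) implies
\[
\sum_jw(j)e_{t+1}(j)^-\leq\sum_jw(j)e_t(j)^-+\sum_jw(j)\Delta_t(j)^-.
\]
Since $e_{t_0}(j)^-\leq\bar F_{t_0}(j)$, we obtain
$N_-\leq(2L+1)(2\xi+\Lambda)$ from (\ref{eqn:init}). With (\ref{eqn:Lambda}),
\[
N_-+\Lambda\leq CL^3(D^{-3/4}N+\xi)+CL\tau_{\ell+1}/D\leq D^{-1/2}N+\tau_\ell.
\]
The last step uses $L=O(\ln D)$, $\xi\leq\tau_\ell/D$ and
$\tau_{\ell+1}=D^{1/2}\tau_\ell$.
\hfill\IEEEQED

{\it Proof of Proposition \ref{pro:three}:}
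Let $1\leq j\leq L+1$. If $t\geq D+j$, then $e_t(j)=0$. If
$t_0\leq t\leq D+j-1$, we iterate (\ref{eqn:rec}) from $t$ to $D+j-1\leq t_1$.
The factors $1-\alpha_s(j)$ that occur have product at least
$\prod_{i\geq1}(1-q^{-i})>1/4$. Hence
\[
e_t(j)^+\leq4a_j^++4\sum_{s=t_0}^{t_1-1}\bigl[e_s(j-1)^-+\Delta_s(j)^-\bigr].
\]
Summing with the weights $w(j)\leq qw(j-1)$ gives
\[
N\leq CL\Bigl[\sum_{j=1}^{L+1}w(j)a_j^++N_-+\Lambda\Bigr].
\]
We substitute this into Proposition \ref{pro:two} with $\ell=0$. The claim
follows because $CLD^{-1/2}\leq D^{-1/4}/2$.
\hfill\IEEEQED

{\it Proof of Theorem \ref{Th:one}:}
The upper bound is in (\ref{eqn:known}), and the last sentence of the theorem
follows from the bounds and (\ref{eqn:square}). We prove the lower bound. After
decreasing $\kappa$, we may assume $\kappa\leq k/n\leq1-\kappa$. Set
\[
\omega:=\frac{(n-k)(1-p)}{kp}.
\]
The assumption on $k/n$ gives $1/q\leq\omega\leq\omega_0$ for a constant
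$\omega_0<q$. We choose $L_0$ so large that also $(\omega_0/q)^L\leq\xi$. From
$b(m+1)/b(m)=(n-m)(1-p)/[(m+1)p]$ we obtain
\begin{equation}
b(m)\leq b(k)\omega^{m-k}\ \mbox{ for all }m,\qquad
b(m)\geq\tfrac12b(k)\omega^{m-k}\ \mbox{ for }|m-k|\leq L.
\label{eqn:binom}
\end{equation}

First consider a $0$-regular code. Set $m_0:=k-D$ and
\[
\Sigma:=\sum_{t=t_0}^{t_1}\frac{b(m_0+t)}{b(k)}
\bigl[s(D,t)-\E q^{-\dim K_t}\bigr].
\]
Since $1-q^{-d}=(q-1)\sum_{i=1}^dq^{-i}$, we have
\[
\Sigma=(q-1)\sum_{t=t_0}^{t_1}\ \sum_{j\geq1:\,D-t+j\geq1}
\frac{b(m_0+t)}{b(k)}\,q^{-(D-t+j)}e_t(j).
\]
By (\ref{eqn:binom}) and $\omega q\geq1$, the coefficient of $e_t(j)$ is
positive and at most $C\omega^j$. For $j\leq L+1$, the coefficient of $a_j$ is
at least $\omega^j/C$.

Take $w(j):=\omega^j$ for $j\leq L+1$, and $w(j):=0$ otherwise. This sequence
is $0$-admissible. If $D-t+j\geq1$, then Property \ref{pr:random} part a) and
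Markov's inequality give $e_t(j)\geq-\bar F_t(j)\geq-2q^{-j}$. The terms with
$j>L+1$ therefore contribute at least $-CL\xi$. Hence
\begin{equation}
\Sigma\geq C^{-1}\sum_{j=1}^{L+1}w(j)a_j^+-CN_--CL\xi\geq-C\tau_0,
\label{eqn:Sigma}
\end{equation}
where the last step uses Proposition \ref{pro:three}.

Now let $G$ be any code of length $n$ and dimension $k$. Set
$E_m:=s(k,m)-\E q^{-\dim K_m}$, so that
\[
{\rm P}_{\rm e}(G)-\er(n,k)=\sum_mb(m)E_m.
\]
We condition on $u_1,\ldots,u_{m_0}$ and apply Proposition \ref{pro:one}. In
case a), $q^{-\dim K_m}\leq q^{L-D}$ for all $m\leq k+L$. In case b), we choose
a $D$-dimensional subspace of $K_{m_0}$, which exists since
$\dim K_{m_0}\geq D$. Then $K_{m_0+t}$ contains the kernel at time $t$ of a
$0$-regular code, to which (\ref{eqn:Sigma}) applies. Moreover,
$|s(k,m_0+t)-s(D,t)|\leq q^{-D}$ by Property \ref{pr:random} part b). Therefore
\[
\sum_{|m-k|\leq L}\frac{b(m)}{b(k)}E_m
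\geq-C\tau_0-CLq^L\bigl[q^{L-D}+\exp(-n^{1/6})\bigr]\geq-C\tau_0.
\]
By Property \ref{pr:random} part a), we have $E_m\geq-q^{k-m}$ for $m>k$. The
same property and $\dim K_m\geq k-m$ give $E_m\geq-q^{2(m-k)}$ for $m<k$. By
(\ref{eqn:binom}),
\[
\sum_{|m-k|>L}\frac{b(m)}{b(k)}E_m\geq-C(\omega_0/q)^L-Cq^{-L}\geq-C\xi.
\]
Thus ${\rm P}_{\rm e}(G)\geq\er(n,k)-C\tau_0b(k)\geq\er(n,k)-n^{-A}b(k)$.
\hfill\IEEEQED

{\it Proof of Theorem \ref{Th:two}:}
The fraction in question is $\Pr\{K_m=\{0\}\}$, and the product in the theorem
is its value for the random code. If $m>k+L$, the product is at least
$1-q^{-L}\geq1-\xi$, and the bound is trivial. Otherwise set
$j_*:=m-k+1\leq L+1$.

Consider a $0$-regular code. Take $w(j):=q^j$ for $j\leq j_*$, and $w(j):=0$
otherwise. For $2\leq j\leq j_*$ and $t=D+j-2$, we have $\alpha_t(j)=1/q$.
Hence (\ref{eqn:rec}) gives
\[
q^{j-1}a_{j-1}\leq q^ja_j+q^j\bigl[e_t(j)^-+\Delta_t(j)^-\bigr].
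\]
Suppose that $a_{j_*}<0$. Then $q^ja_j\leq N_-+\Lambda$ for all $j\leq j_*$.
Proposition \ref{pro:three} gives
\[
N_-+\Lambda\leq(L+1)D^{-1/4}(N_-+\Lambda)+2\tau_0,
\]
so that $|a_{j_*}|\leq N_-\leq4\tau_0$. Thus $a_{j_*}\geq-4\tau_0$ in every
case. This says that at time $D+m-k$, the probability of a zero kernel exceeds
that for the random code of dimension $D$ by at most $4\tau_0$.

For a general code we again use Proposition \ref{pro:one}. In case a),
$K_m\neq\{0\}$. In case b), $K_m$ contains the kernel at time $D+m-k$ of a
$0$-regular code. By Property \ref{pr:random} part b), $\Pr\{K_m=\{0\}\}$
exceeds the product by at most $4\tau_0+q^{-D}+\exp(-n^{1/6})\leq n^{-A}$.
\hfill\IEEEQED

{\it Proof of Corollary \ref{co:exact}:}
Let $\bar k$ be the largest $k\leq n$ with $\er(n,k)\leq\varepsilon$. By
(\ref{eqn:known}), the bound $1-s(k,m)\leq q^{k-m}$, and the law of large
numbers, $\bar k/n\to1-p$. Hence Theorem \ref{Th:one} applies to $k=\bar k+1$
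for large $n$. If the formula fails at such an $n$, then
$\el(n,\bar k+1)\leq\varepsilon$, and so
\[
\er(n,\bar k+1)-n^{-A}\leq\varepsilon<\er(n,\bar k+1).
\]
Let ${\cal E}$ be the set of $\varepsilon$ for which the formula fails for
infinitely many $n$. For every $A$ and $n_1$, this set is covered by the
intervals $[\er(n,k)-n^{-A},\er(n,k)]$ with $n\geq n_1$ and $1\leq k\leq n$.
The series $\sum_nn\cdot n^{-Ax}$ converges for $x>2/A$. Hence ${\cal E}$ has
Hausdorff dimension at most $2/A$ for every $A$.
\hfill\IEEEQED

{\it Proof of Corollary \ref{co:expansion}:}
By (\ref{eqn:skm}) and dominated convergence, $s(k,k+i)$ tends to the series
in the corollary as $k\to\infty$. Call the limit $\pi_i$. It is nondecreasing
in $i$ and satisfies $1-q^{-i}\leq\pi_i\leq q^i$. Thus $J$ is well defined and
has exponential tails. By Property \ref{pr:random} part b),
$|s(k,m)-\pi_{m-k}|\leq q^{-k}$. Hence
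\[
\er(n,k)=\E B(k-1+J)+O(q^{-k}).
\]
Similarly, part c) gives $\E(k+J)^+=k+O(kq^{-k})$. Letting $k\to\infty$ yields
$\mu_1=\E J=0$.

For $v\geq1$, Fourier inversion gives
\[
\sup_x|\nabla^vB(x)|\leq\frac1{2\pi}\int_{-\pi}^{\pi}|y|^{v-1}
\bigl|p+(1-p){\rm e}^{{\rm i}y}\bigr|^n\,{\rm d}y=O(n^{-v/2}).
\]
By Newton's formula, $B(x+i)$ differs from $\sum_{v\leq S}\binom iv\nabla^vB(x)$
by at most $(|i|+S)^{S+1}\sup|\nabla^{S+1}B|$, for all integers $x$ and $i$. We
set $x=k-1$ and $i=J$, take expectations, and apply Theorem \ref{Th:one} with
$A=S+1$.
\hfill\IEEEQED

\appendix

{\it Proof of Property \ref{pr:random}:}
Each nonzero word lies in $K_m$ with probability $q^{-m}$. The number of linear
relations among the $m$ exposed functionals is $q^{\delta_m}$, and each nonzero
relation holds with probability $q^{-k}$. This proves part a).

The sequence $\dim K_t$ is a Markov chain that stays at $d$ with probability
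$q^{-d}$ and moves to $d-1$ otherwise. By part a), the chain started at $k$ is
at $k'$ after $k-k'$ steps with probability at least $1-q^{-k'}$. This proves
part b).

The chain moves at step $m+1$ with probability $1-s(k,m)$, and it moves $k$
times in all. This gives the first identity of part c). Finally,
$1-q^{-\dim K_m}=\sum_{c\neq0}{\bf1}\{c\in K_m\}q^{-\dim K_m}$. Conditioning on
$c\in K_m$ and passing to $V/\F c$, we obtain
\[
1-s(k,m)=(q^k-1)q^{-m-1}s(k-1,m).
\]
With $s(0,m)=1$, this recursion gives (\ref{eqn:skm}).
\hfill\IEEEQED

\end{document}
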